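# An Exact Weight Condition for the Simple-Model Trust Region Method on a Class of Nonsmooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region method of Zhou, Sun and Zhang compares trial values with an average of past function values, governed by weights $\eta_k\in[0,1]$. Its convergence theorem concerns smooth functions. We analyze the same iteration, started at a point of differentiability, with one subgradient in place of the gradient. The objective is bounded below and is the sum of a smooth, a convex, a concave and a locally Lipschitz semialgebraic term. Either the iterates are bounded, or the first term has a uniformly continuous gradient and the others are Lipschitz. For prescribed weights bounded away from zero, we prove that a Goldstein-type stationarity measure has lower limit zero on all these problems if and only if the arithmetic means of the weights have upper limit one. For Lipschitz semialgebraic objectives, suitable weights give a polynomial iteration bound, with an exponent depending on the objective. In the smooth case we strengthen the original conclusion under the above assumptions, and show that it is false without them.

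**Key words.** nonsmooth optimization, trust region method, nonmonotone technique, global convergence, iteration complexity

**AMS(2010)** 65K05, 90C30, 49J52

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz and bounded below by a number $f_{\rm low}$. We write $\partial f$ for the Clarke subdifferential [7] and $B(z,r)$ for the closed ball of radius $r$ about $z$. For continuously differentiable $f$, Zhou, Sun and Zhang [23] proposed a trust region method with the subproblem

$$\min\ q_k(s)=f_k+g_k^Ts+\frac12\gamma_ks^Ts\quad\text{s.t.}\quad \|s\|\le\Delta_k. \tag{1.2}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $\gamma_k\ge0$ generalizes the scalar of Barzilai and Borwein [3]. Trial values are compared with the average $C_k$ of Zhang and Hager [22], defined by $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad \eta_k\in[0,1]. \tag{1.3}$$

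Their experiments take $\eta_k\equiv1$. Their main theorem [23, Theorem 4.4] asserts that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.4}$$

The rule (1.3) has been studied extensively. Mo, Liu and Yan [19] used it in a trust region method, and Grapiglia and Sachs [14] obtained complexity bounds for smooth line searches. De Marchi [9] and Qian, Tao, Pan and Qi [20] analyzed it with bounded $Q_k$ for proximal gradient methods, which require the proximal mapping of the nonsmooth term.

Much less is known when only one subgradient per iterate is available. Apkarian, Noll and Ravanbod [1] showed that the classical trust region strategy remains valid for upper-$C^1$ functions but fails for polyhedral convex ones, and they turned to bundle models. The recent nonmonotone subgradient methods of Aragón-Artacho et al. [2] and Kanzow et al. [15, 16] have stationary cluster points for upper-$C^2$ functions. These are locally the sum of a smooth and a concave function, so even $|x|$ is excluded. Other kinks can be treated by prescribing a sequence that controls the step sizes; see Ferreira et al. [12], Ermoliev and Norkin [11], Davis et al. [8], and Chzhen and Schechtman [6].

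We show that the method of [23] needs neither bundles nor prescribed step sizes on a much larger class than that of [2, 15, 16]. Let $g_k\in\partial f(x_k)$. For $\delta>0$ put

$$W_k(\delta)=\{i\le k:\ x_i,\dots,x_k\in B(x_k,\delta)\},\qquad \pi_k(\delta)={\rm dist}\big(0,{\rm conv}\{g_i:i\in W_k(\delta)\}\big).$$

The number $\pi_k(\delta)$ is computable from the run, is nonincreasing in $\delta$, and is at most $\|g_k\|$. The inequality $\pi_k(\delta)\le\varepsilon$ certifies that $x_k$ is $(\delta,\varepsilon)$-stationary in the sense of Goldstein [13]. The nonsmooth counterpart of (1.4) is

$$\liminf_{k\to\infty}\pi_k(\delta)=0\quad\text{for every }\delta>0, \tag{1.5}$$

and the two statements are equivalent when $\nabla f$ is uniformly continuous.

Our main result concerns sums of smooth, convex, concave and definable (for example semialgebraic) terms, under the boundedness or uniformity assumptions of Theorem 3.3. For prescribed weights with $\inf_k\eta_k>0$, and runs started at a point of differentiability, (1.5) holds on all these problems if and only if

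$$\limsup_{N\to\infty}\frac{\eta_0+\cdots+\eta_{N-1}}{N}=1. \tag{1.6}$$

This condition covers the choice $\eta_k\equiv1$ of [23]. It also allows arbitrarily long periods of small weights, during which the radius may collapse. The proof shows that the radius recovers geometrically afterwards.

The same estimate gives, for Lipschitz semialgebraic $f$ and a suitable constant weight, an iteration bound $\mathcal O(\delta^{-1}\varepsilon^{-\xi})$. The exponent $\xi$ depends on $f$, and we do not claim to improve the bounds of methods designed for Goldstein stationarity, such as [17]. We also find that [23, Theorem 4.4] is false as stated when $\eta_k\equiv1$. If the gradient is uniformly continuous or the iterates are bounded, a stronger conclusion holds for all weights.

Section 2 recalls the algorithm. Section 3 introduces two assumptions and verifies them for several classes of functions. Convergence and complexity are established in Section 4. Section 5 proves the necessity of (1.6) and gives the smooth counterexample, and Section 6 concludes.

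## 2. Algorithm

The solution $s$ of (1.2) is the step of length $\min\{\Delta_k,\|g_k\|/\gamma_k\}$ along $-g_k$, where $\|g_k\|/0=\infty$. It is judged by the ratio

$$\rho_k=\frac{{\rm Ared}(s)}{{\rm Pred}(s)}=\frac{C_k-f(x_k+s)}{q_k(0)-q_k(s)}.$$

Since $\gamma_k\|s\|\le\|g_k\|$, we have

$$\tfrac12\|g_k\|\|s\|\le{\rm Pred}(s)\le\|g_k\|\|s\|. \tag{2.1}$$

**Algorithm 2.1** (the method of [23], with subgradients)

Step 0. Choose $x_0$, $\hat\Delta>0$, $0<\mu<\nu_1<\nu_2<1$, $0<c_1<1<c_3<c_2$, $\gamma_{\max}>0$ and $\eta_{\min}\in[0,1)$. Put $k=0$, $\Delta_0=\hat\Delta$, $\gamma_0=1$.

Step 1. Take $g_k\in\partial f(x_k)$, and stop if $g_k=0$.

Step 2. Compute the solution $s_k$ of (1.2) and its ratio $\rho_k$.

Step 3. If $\rho_k<\mu$, replace $\Delta_k$ by $c_1\Delta_k$ and return to Step 2.

Step 4. Put $x_{k+1}=x_k+s_k$ and, using the first case that applies,

$$\Delta_{k+1}=\begin{cases}c_2\Delta_k,&\rho_k\ge\nu_2\text{ and }\|s_k\|=\Delta_k,\\ c_3\Delta_k,&\rho_k\ge\nu_1,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

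Step 5. Choose $\gamma_{k+1}\in[0,\gamma_{\max}]$ and $\eta_k\in[\eta_{\min},1]$, apply (1.3), increase $k$ by one and return to Step 1.

**Remark 2.2** With $y_k=g_{k+1}-g_k$, the scalar $\gamma_{k+1}$ of [23] is the projection onto $[0,\gamma_{\max}]$ of

$$\frac{(3s_k-s_{k-1})^T(3y_k-y_{k-1})}{\|3s_k-s_{k-1}\|^2}\quad\text{or}\quad\frac{s_k^Ty_k+\theta[2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k]}{\|s_k\|^2}, \tag{2.2}$$

where $\theta\ge0$ and we set $s_{-1}=y_{-1}=0$. Except in Theorem 5.3, we use only that $0\le\gamma_k\le\bar\gamma:=\max\{1,\gamma_{\max}\}$.

**Remark 2.3** We assume throughout that $f$ is differentiable at $x_0$, as it is at almost every point, and that $g_0=\nabla f(x_0)$. We also assume that $\eta_{\min}>0$ or $f\in C^1$. A run that stops has found a stationary point, so asymptotic statements refer to infinite runs. From now on $\Delta_k$ and $s_k$ denote the radius and the step *at acceptance*.

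## 3. Several Classes of Admissible Functions

For a locally Lipschitz function $\phi$, define the one-sided linearization error

$$E_\phi(z,r)=\sup\{\phi(z)-\phi(x)+g^T(x-z):\ x\in B(z,r),\ g\in\partial\phi(x)\}.$$

Let $P_\phi(z,\tau)$ be the number of integers $i\ge0$ with $E_\phi(z,2^{-i})>\tau2^{-i}$. The analysis rests on two assumptions.

**(A1)** There are $\delta_0\in(0,1]$ and $J>0$ such that $\|g-g_k\|\le J$ for all $k$, all $x\in B(x_k,\delta_0)$ and all $g\in\partial f(x)$.

**(A2)** For every $\tau>0$ there is an integer $P(\tau)$ such that $P_f(x_k,\tau)\le P(\tau)$ for all $k$.

Assumption (A2) is a one-sided, quantitative form of Mifflin's semismoothness [18]. It limits the number of bad scales but not their position, an idea borrowed from quantitative differentiation [5].

### 3.1. Smooth, concave and convex terms

If $\nabla\phi$ has modulus of continuity $\varpi$ on $B(z,1)$, the mean value theorem gives

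$$E_\phi(z,r)\le r\,\varpi(r),\qquad 0<r\le1. \tag{3.1}$$

If $\phi$ is concave, then $E_\phi=0$. Convex terms are covered by the next lemma.

**Lemma 3.1** *If $\phi$ is convex and $G$-Lipschitz on $B(z,2)$, then $P_\phi(z,\tau)$ is bounded in terms of $n$, $G$ and $\tau$ only.*

**Proof.** For $\|u\|\le1$ and $0<r\le2$ let $D(r,u)=(\phi(z+ru)-\phi(z))/r$. This quotient lies in $[-G,G]$, is nondecreasing in $r$, and is $G$-Lipschitz in $u$. For $r\le1$, $x=z+ru$ and $g\in\partial\phi(x)$, convexity gives $g^T(x-z)\le\phi(z+2ru)-\phi(x)$. Hence

$$\phi(z)-\phi(x)+g^T(x-z)\le2r\,[D(2r,u)-D(r,u)].$$

Let $U$ be a finite $\tau/(8G)$-net of the unit ball. Then

$$\frac{E_\phi(z,r)}r\le\frac\tau2+2\sum_{u\in U}[D(2r,u)-D(r,u)].$$

The last term is nonnegative, and its sum over $r=1,\frac12,\frac14,\dots$ telescopes to at most $4G|U|$. Therefore $P_\phi(z,\tau)\le8G|U|/\tau$. □

### 3.2. Definable terms and sums

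"Definable" refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. We use the following standard facts [10]. The sets of a definable family have a bounded number of connected components, and admit a definable selection if they are nonempty. The functions of one variable in a definable family are piecewise $C^1$ and monotone, with a bounded number of pieces. A real-valued semialgebraic function of $\tau>0$ is bounded by a power of $1/\tau$ as $\tau\to0$.

If $\phi$ is locally Lipschitz and definable, then $\partial\phi$ has a definable graph. Moreover, by [8, Theorem 5.8], along every absolutely continuous curve $x(t)$ we have, for almost every $t$,

$$\frac{d}{dt}\phi(x(t))=g^Tx'(t)\quad\text{for all }g\in\partial\phi(x(t)). \tag{3.2}$$

Bolte, Daniilidis and Lewis [4] proved that such functions are semismooth at each point. We need an estimate that is uniform in the point.

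**Lemma 3.2** *Let $\phi$ be locally Lipschitz and definable, let $G\ge1$, and let $Z$ be the set of points $z$ such that $\phi$ is $G$-Lipschitz on $B(z,2)$. Then $P_\phi(\cdot,\tau)$ is bounded on $Z$ for every $\tau>0$. If $\phi$ is semialgebraic, the bound is $\mathcal O(\log(1/\tau))$ as $\tau\to0$.*

**Proof.** We may assume $\tau\le1$. The set $Z$ is definable. For $z\in Z$ and $t\in(0,1]$ let

$$e(z,t)=\max\{\phi(z)-\phi(z+tu)+t\,g^Tu:\ \|u\|=1,\ g\in\partial\phi(z+tu)\}.$$

The maximum is attained because $\partial\phi$ is locally bounded and has a closed graph. Select maximizers $u(t),g(t)$ definably in $(z,t)$, and put

$$D(t)=\frac{\phi(z+tu(t))-\phi(z)}t\in[-G,G].$$

Apart from finitely many points, $(0,1]$ splits into at most $n_0$ intervals on which $D$ and the components of $u$ are $C^1$ and monotone, with $n_0$ independent of $z$. By (3.2), $D'(t)=e(z,t)/t^2+g(t)^Tu'(t)$ almost everywhere. Consequently

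$$\int_0^1\frac{|e(z,t)|}{t^2}\,dt\le A:=2G(n+1)n_0. \tag{3.3}$$

The set $T(z,\tau)=\{t\in(0,1]:e(z,t)>\tau t\}$ has at most $n_1$ components, with $n_1$ independent of $z$ and $\tau$. Let $\Lambda(\tau)$ be the supremum of $t'/t$ over all $z\in Z$ and all intervals $[t,t']\subset T(z,\tau)$, with $\Lambda(\tau)=1$ if there are none. By (3.3), $\Lambda(\tau)\le\exp(A/\tau)$.

Suppose $r\le1$ and $E_\phi(z,r)>\tau r$. Then $e(z,t)>\tau r$ for some $t\in(0,r]$, so $t\in T(z,\tau)$. Since $e(z,t)\le2Gt$, we also have $t\le r\le2Gt/\tau$. All such $r$ therefore lie in at most $n_1$ intervals whose endpoints have ratio at most $2G\Lambda(\tau)/\tau$. Thus

$$P_\phi(z,\tau)\le n_1\big(1+\log_2(2G\Lambda(\tau)/\tau)\big).$$

If $\phi$ is semialgebraic, then so is $\Lambda$, which gives the last assertion. □

**Theorem 3.3** *Let $f=\phi_1+\phi_2+\phi_3+\phi_4$ on $R^n$, where $\phi_1\in C^1$, $\phi_2$ is convex, $\phi_3$ is concave, and $\phi_4$ is locally Lipschitz and definable. Then (A1) and (A2) hold in each of the following cases:*

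*(a) the iterates are bounded;*

*(b) $\nabla\phi_1$ is uniformly continuous and $\phi_2,\phi_3,\phi_4$ are Lipschitz on $R^n$.*

*If $f=\phi_1$, then in either case $J$ can be taken arbitrarily small. In case (b), $\delta_0$, $J$ and $P$ can be chosen independently of the run. If, in addition to (b), $\nabla\phi_1$ is Hölder continuous, $\phi_2=0$ and $\phi_4$ is semialgebraic, then $P(\tau)=\mathcal O(\log(1/\tau))$.*

**Proof.** In both cases, on the balls $B(x_k,2)$ the gradient $\nabla\phi_1$ has a common modulus $\varpi$ and the other terms have a common Lipschitz constant $G$. Since $\partial f\subset\sum_i\partial\phi_i$, (A1) holds for every positive $J\ge\varpi(\delta_0)+6G$, where $G=0$ is allowed if $f=\phi_1$. The same inclusion gives $E_f\le\sum_iE_{\phi_i}$, so $P_f(z,\tau)\le\sum_iP_{\phi_i}(z,\tau/4)$. Now apply (3.1) and Lemmas 3.1 and 3.2. □

## 4. Convergence Analysis

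We write $s_k=-\alpha_kg_k$ and

$$t_k=\|s_k\|,\qquad a_k=C_k-f_{k+1},\qquad \sigma_k=C_k-f_k,\qquad H_N=\sum_{k=0}^{N-1}\frac1{Q_{k+1}}.$$

We also use the constants

$$\beta=1+\frac{c_3}{c_3-1},\qquad b=\beta+\frac1{c_1},\qquad \Gamma=\frac{2J}{1-\nu_1}>2J.$$

**Lemma 4.1** *Every inner loop of Algorithm 2.1 is finite, and*

$$a_k\ge\frac\mu2\|g_k\|t_k,\qquad C_k-C_{k+1}=\frac{a_k}{Q_{k+1}},\qquad\sigma_{k+1}\ge\frac{\eta_{\min}}2a_k, \tag{4.1}$$

$$\sum_k\frac{a_k}{Q_{k+1}}\le f_0-f_{\rm low}. \tag{4.2}$$

*For every $a>0$ the set $\{k:a_k\ge a\}$ has density zero.*

**Proof.** Suppose $\sigma_k\ge0$, as is true for $k=0$, and let the trial radius tend to zero. If $\sigma_k>0$, the ratio tends to $+\infty$. If $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$, its lower limit is at least one. In either case a step is accepted.

The first relation in (4.1) then follows from (2.1). The other two follow from (1.3), because $\sigma_{k+1}=(1-1/Q_{k+1})a_k$ and $Q_{k+1}\ge1+\eta_{\min}$. By Remark 2.3 and induction, one of the two cases applies at every iteration.

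Summation and $C_k\ge f_k\ge f_{\rm low}$ give (4.2). Since $Q_{k+1}\le k+2$, the number of $k\in[m,N)$ with $a_k\ge a$ is at most $(N+1)a^{-1}\sum_{k\ge m}a_k/Q_{k+1}$. Divide by $N$, let $N\to\infty$, and then let $m\to\infty$. □

**Lemma 4.2** *If $\eta_{\min}>0$, then*

$$\sum_{k<N}(1-\eta_k)-1\le H_N\le\frac1{\eta_{\min}}\sum_{k<N}(1-\eta_k)+\log(N+1).$$

**Proof.** By (1.3) and the inequality $1-x\le-\log x$,

$$1-\eta_k=\frac1{Q_k}+1-\frac{Q_{k+1}}{Q_k}\le\frac1{Q_k}+\log\frac{Q_k}{Q_{k+1}},\qquad \frac1{Q_{k+1}}=1-\frac{\eta_kQ_k}{Q_{k+1}}\le\log\frac1{\eta_k}+\log\frac{Q_{k+1}}{Q_k}.$$

Sum these, using $1\le Q_N\le N+1$ and $\log(1/\eta_k)\le(1-\eta_k)/\eta_{\min}$. □

Call an iteration *expanding* if its first trial step has ratio at least $\nu_1$.

**Lemma 4.3** *(i) If $p\le k$ and the iterations $p+1,\dots,k$ are expanding, then $\Delta_p\le\Delta_k$ and $\sum_{i=p}^k\Delta_i\le\beta\Delta_k$.*

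*(ii) Suppose (A1) holds. If iteration $k$ is not expanding and $\Delta_k\le c_1\delta_0$, then $\sigma_k\le\Gamma\Delta_k/c_1$ and $\|g_k\|<\Gamma/2$.*

**Proof.** (i) The case $p=k$ is trivial. An expanding iteration has no rejection, so $\Delta_{p+1}\ge\Delta_p$ and $\Delta_{i+1}\ge c_3\Delta_i$ for $p<i<k$. Sum the geometric series.

(ii) Either the accepted step or the last rejected one has ratio below $\nu_1$. Call it $s$. Its length $t$ satisfies $t\le\Delta_k/c_1\le\delta_0$. By Lebourg's mean value theorem [7, Theorem 2.3.7], $f(x_k+s)-f_k=g^Ts$ for a subgradient $g$ at some point of the segment. Then (A1) and (2.1) give

$$\sigma_k+\|g_k\|t-Jt\le{\rm Ared}(s)<\nu_1\|g_k\|t.$$

Hence $\sigma_k+(1-\nu_1)\|g_k\|t<Jt$, and both claims follow. □

**Lemma 4.4** *Under (A1), the numbers $a_k$ are bounded away from zero on $\{k:\|g_k\|\ge\Gamma\}$. In particular, this set has density zero.*

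**Proof.** Let $\|g_k\|\ge\Gamma$. By Lemma 4.1 it suffices to prove $\Delta_k\ge\min\{\Delta_0,c_1\delta_0/\beta\}$. Suppose not. Let $p$ be the last nonexpanding index in $(0,k]$, with $p=0$ if there is none. Lemma 4.3(i) gives $\Delta_p\le\Delta_k<\Delta_0$, so $p>0$. It also gives $\|x_p-x_k\|\le\beta\Delta_k\le\delta_0$. Thus $\|g_p\|\ge\Gamma-J>\Gamma/2$, contrary to Lemma 4.3(ii). □

In the next two lemmas we assume (A1), (A2) and $\eta_{\min}>0$. We fix

$$0<\varepsilon\le\Gamma,\qquad0<\delta\le\min\Big\{\frac{c_1\delta_0}2,\frac\varepsilon{4\bar\gamma}\Big\}, \tag{4.3}$$

and define the following numbers, none of which depends on $\delta$:

$$Q_\varepsilon=\frac{4b\Gamma^2}{\varepsilon^2},\quad\tau=\frac{\eta_{\min}\mu\varepsilon^2}{100\beta\Gamma},\quad\lambda=2^{-P(\tau)-1},\quad c_0=\frac{c_1\tau\lambda\varepsilon}{\Gamma^2},\quad c=\frac1{\beta+1/c_0}<1. \tag{4.4}$$

Since $t_k=\min\{\Delta_k,\|g_k\|/\gamma_k\}$, (4.3) shows that

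$$\|g_k\|>\varepsilon\ \text{ and }\ t_k\le2\delta\quad\Longrightarrow\quad t_k=\Delta_k. \tag{4.5}$$

The next lemma is the central estimate. As long as $Q_k$ stays large, each step is at least a fixed fraction of the distance already travelled, up to the scale $\delta$. The device of separating nearby subgradients from the origin and using a semismooth expansion comes from the analysis of subgradient methods with prescribed steps [11]. Here it is applied backwards in time, from the current iterate.

**Lemma 4.5** *Let $j<N$. Suppose that $\pi_k(\delta)>\varepsilon$ for $j\le k\le N$ and $Q_{k+1}\ge Q_\varepsilon$ for $j<k<N$. With $L=t_j+\cdots+t_{N-1}$, we have*

$$t_N\ge c\min\{L,\delta\}. \tag{4.6}$$

**Proof.** Note that $\|g_k\|>\varepsilon$ for $j\le k\le N$. We first prove that

$$\Delta_N\ge c_0\min\{L,\delta\}\quad\text{if iteration }N\text{ is not expanding.} \tag{4.7}$$

Suppose (4.7) fails. Put $z=x_N$ and $R=(\varepsilon/\Gamma)\min\{L,\delta\}\le\delta$. Among the $P(\tau)+1$ largest numbers $2^{-i}$ strictly below $R$, (A2) provides one, say $r$, with

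$$\lambda R\le r<R,\qquad E_f(z,r)\le\tau r.$$

Then $\Delta_N<c_1\tau r/\Gamma\le c_1\delta_0$, so Lemma 4.3(ii) gives

$$\sigma_N\le\tau r,\qquad\|g_N\|<\Gamma/2. \tag{4.8}$$

By (A1), all subgradients on $B(z,\delta_0)$ have norm at most $\Gamma$, and $f$ is $\Gamma$-Lipschitz there.

Since $\pi_N(\delta)>\varepsilon$, there is a unit vector $v$ with $v^Tg_k>\varepsilon$ for all $k\in W_N(\delta)$. From $x_i-z=\sum_{k=i}^{N-1}\alpha_kg_k$ we obtain

$$\sum_{k=i}^{N-1}\alpha_k\le\frac{\|x_i-z\|}\varepsilon,\qquad i\in W_N(\delta). \tag{4.9}$$

Let $m=\min W_N(r)$. If $m\le j$, then (4.9) gives $L\le\Gamma r/\varepsilon<\Gamma R/\varepsilon\le L$, which is impossible. Hence

$$m>j,\qquad\|x_{m-1}-z\|>r. \tag{4.10}$$

Let $p$ be the first nonexpanding index in $[m,N]$, and put $d=\|x_p-z\|$.

*Decrease of the reference value.* By (4.5), $\Delta_k=t_k\le2\delta\le c_1\delta_0$ for $m\le k<N$. Given $k\in[p,N)$, let $i$ be the last nonexpanding index in $[p,k]$. Using $C_k\le C_i$ and both parts of Lemma 4.3, we get

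$$a_k\le\sigma_i+f_i-f_{k+1}\le\frac{\Gamma\Delta_i}{c_1}+\Gamma\beta\Delta_k\le b\Gamma t_k\le b\Gamma^2\alpha_k.$$

Since $p>j$, it follows from (4.1) and (4.9) that

$$C_p-C_N\le\frac{b\Gamma^2}{Q_\varepsilon}\cdot\frac d\varepsilon=\frac{\varepsilon d}4. \tag{4.11}$$

*Distance from $x_p$ to $z$.* For $p\le k<N$ we have $f_k\le C_p$. The choice of $r$, (4.8) and (4.11) therefore yield

$$g_k^T(x_k-z)\le f_k-f_N+\tau r\le C_p-C_N+\sigma_N+\tau r\le\frac{\varepsilon d}4+2\tau r.$$

Sum the identity $\|x_k-z\|^2-\|x_{k+1}-z\|^2=2\alpha_kg_k^T(x_k-z)-t_k^2$ over these $k$ and use (4.9). This gives

$$d^2\le\frac{2d}\varepsilon\Big(\frac{\varepsilon d}4+2\tau r\Big),\qquad\text{so}\qquad d\le\frac{8\tau r}\varepsilon\le0.08\,r. \tag{4.12}$$

*The steps preceding $x_p$.* By (4.8), (4.11) and (4.12),

$$\sigma_p=(C_p-C_N)+\sigma_N+(f_N-f_p)\le\frac{\varepsilon d}4+\tau r+\Gamma d\le\frac{11\Gamma\tau r}\varepsilon.$$

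As $p-1\ge j$, (4.1) gives $\sigma_p\ge\eta_{\min}\mu\varepsilon t_{p-1}/4$. Hence $t_{p-1}\le0.44\,r/\beta$, and $\Delta_{p-1}=t_{p-1}$ by (4.5). The iterations $m,\dots,p-1$ are expanding, so Lemma 4.3(i) gives

$$\|x_{m-1}-z\|\le\beta\Delta_{p-1}+d\le0.52\,r.$$

This contradicts (4.10) and proves (4.7).

For the general case, let $p$ now be the last nonexpanding index in $(j,N]$, with $p=j$ if there is none. Apply Lemma 4.3(i), and apply (4.7) at the index $p$ if $p>j$. We obtain

$$\min\{L,\delta\}\le\min\Big\{\sum_{k=j}^{p-1}t_k,\delta\Big\}+\beta\Delta_N\le\Big(\frac1{c_0}+\beta\Big)\Delta_N.$$

Since $t_N\ge\min\{\Delta_N,\varepsilon/\bar\gamma\}$ and $\delta<\varepsilon/\bar\gamma$, (4.6) follows. □

**Lemma 4.6** *Let $l<N$, and suppose that $\pi_k(\delta)>\varepsilon$ for $l\le k<N$. Let $I_N$ be the number of $k<N$ with $Q_{k+1}<Q_\varepsilon$. Then, with $\log^+=\max\{\log,0\}$,*

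$$N-l-1\le\frac3{c^2}\Big(I_N+\log^+\frac1{t_l}\Big)+\#\Big\{k<N:\ a_k\ge\frac{\mu\varepsilon c\delta}4\Big\}. \tag{4.13}$$

**Proof.** For $l<k\le N$ let $j(k)$ be the last index $i\in(l,k)$ with $Q_{i+1}<Q_\varepsilon$, and let $j(k)=l$ if there is none. Put

$$M_k=\min\{t_{j(k)}+\cdots+t_{k-1},\ \delta\}.$$

Lemma 4.5 gives $t_k\ge cM_k$ for $l<k<N$. Each such $k$ is of one of three types.

(1) If $Q_{k+1}<Q_\varepsilon$, then $M_{k+1}=\min\{t_k,\delta\}\ge cM_k$.

(2) If $Q_{k+1}\ge Q_\varepsilon$ and $M_k\le\delta/2$, then $M_{k+1}=\min\{M_k+t_k,\delta\}\ge(1+c)M_k$.

(3) If $Q_{k+1}\ge Q_\varepsilon$ and $M_k>\delta/2$, then $M_{k+1}\ge M_k$, and $a_k\ge\mu\varepsilon c\delta/4$ by (4.1).

Let $N_1,N_2,N_3$ count the three types. Multiplying the inequalities for $M_{k+1}$, we find

$$\delta\ge M_N\ge c^{N_1}(1+c)^{N_2}\min\{t_l,\delta\}.$$

Since $\log(1+c)\ge c/2$, $\log(1/c)\le1/c$ and $\delta\le1$, this gives $N_2\le(2/c)\big(N_1/c+\log^+(1/t_l)\big)$. Finally, $N_1\le I_N$ and $N_1+N_2+N_3=N-l-1$. □

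**Theorem 4.7** *Suppose that $f$ is bounded below, that $\eta_{\min}>0$, and that (A1) and (A2) hold, as they do in the setting of Theorem 3.3.*

*(i) If the weights satisfy (1.6), then*

$$\liminf_{k\to\infty}\pi_k(\delta)=0\quad\text{for every }\delta>0.$$

*If moreover $\{x_k\}$ is bounded, it has a cluster point $\bar x$ with $0\in\partial f(\bar x)$.*

*(ii) If $\eta_k\equiv\eta<1$, then for every $\delta>0$,*

$$\liminf_{k\to\infty}\pi_k(\delta)\le\frac{4\sqrt b}{1-\nu_1}\,J\sqrt{1-\eta}. \tag{4.14}$$

**Proof.** (i) Suppose that $\pi_k(\delta)>\varepsilon>0$ for all $k\ge l$. Decreasing $\varepsilon$ and $\delta$ preserves this, so we may assume (4.3). Then (4.13) holds for all $N>l$. Its last term is $o(N)$ by Lemma 4.1. Also $I_N\le Q_\varepsilon H_N$, so (1.6) and Lemma 4.2 give $\liminf I_N/N=0$. Dividing (4.13) by $N$ and passing to a subsequence yields $1\le0$, a contradiction.

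If the iterates are bounded, choose $k_i\to\infty$ and $\delta_i\to0$ with $\pi_{k_i}(\delta_i)\to0$ and $x_{k_i}\to\bar x$. Fix $\varepsilon>0$. By upper semicontinuity of $\partial f$, for large $i$ all subgradients entering $\pi_{k_i}(\delta_i)$ lie in the closed convex set $\partial f(\bar x)+B(0,\varepsilon)$. This set therefore contains $0$. As $\varepsilon$ is arbitrary, $0\in\partial f(\bar x)$.

(ii) The right side of (4.14) equals $\varepsilon_*=2\Gamma\sqrt{b(1-\eta)}$. If $\varepsilon_*\ge\Gamma$, apply Lemma 4.4. Otherwise take any $\varepsilon\in(\varepsilon_*,\Gamma]$. Then $Q_\varepsilon<1/(1-\eta)=\lim Q_k$, so $I_N$ is bounded. The argument of (i) shows that $\pi_k(\delta)\le\varepsilon$ infinitely often. □

**Theorem 4.8** *Let $f$ be bounded below and as in case (b) of Theorem 3.3. Let $\varepsilon\in(0,\Gamma]$ and $\delta\in(0,1]$. Algorithm 2.1 produces an index $k$ with $\pi_k(\delta)\le\varepsilon$ and*

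*(i) $k\le K(\varepsilon)/\delta$, if all weights equal $1-1/(2Q_\varepsilon)$;*

*(ii) $k\le K(\varepsilon)/\delta^2$, if $\eta_i=(\sqrt{i+2}-1)/\sqrt{i+1}$ for all $i$.*

*Here $K(\varepsilon)$ depends only on $\varepsilon$, $f$, $x_0$ and the constants in Step 0. If $\nabla\phi_1$ is Hölder continuous, $\phi_2=0$ and $\phi_4$ is semialgebraic, then $K(\varepsilon)=\mathcal O(\varepsilon^{-\xi})$ as $\varepsilon\to0$, for some $\xi$ depending on $f$.*

**Proof.** Both weight sequences lie in $[2/5,1]$, so we use $\eta_{\min}=2/5$ in (4.4). The number $\delta'=\delta\min\{c_1\delta_0/2,\varepsilon/(4\bar\gamma)\}$ satisfies (4.3) and $\delta'\le\delta$. Suppose $N\ge1$ and $\pi_k(\delta)>\varepsilon$ for all $k<N$. Then the same holds for $\delta'$, and (4.13) and (4.2) give

$$N\le1+\frac3{c^2}\Big(I_N+\log^+\frac1{t_0}\Big)+V\max_{k\le N}Q_k,\qquad V=\frac{4(f_0-f_{\rm low})}{\mu\varepsilon c\delta'}.$$

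The first step length $t_0$ does not depend on the weights.

In case (i), $Q_k$ increases to $2Q_\varepsilon$, with increments at least $1/2$ while $Q_k<Q_\varepsilon$. Thus $I_N\le2Q_\varepsilon$ and the last term is at most $2Q_\varepsilon V$.

In case (ii), $Q_k=\sqrt{k+1}$. Thus $I_N\le Q_\varepsilon^2$ and the last term is at most $(V^2+N+1)/2$.

Both bounds follow. Under the additional assumptions, $P(\tau)=\mathcal O(\log(1/\tau))$ by Theorem 3.3, so (4.4) bounds $1/c$ by a power of $1/\varepsilon$. □

The weights in (ii) require no knowledge of $f$, $\varepsilon$ or $\delta$. For smooth functions no condition on the weights is needed at all.

**Theorem 4.9** *Let $f\in C^1$ be bounded below, and let $\eta_k\in[0,1]$ be arbitrary. If $\nabla f$ is uniformly continuous or the iterates are bounded, then $\{k:\|g_k\|\ge\varepsilon\}$ has density zero for every $\varepsilon>0$. If $\sup_kQ_k<\infty$, then (1.4) holds without either assumption.*

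**Proof.** By Theorem 3.3, (A1) holds with $J=(1-\nu_1)\varepsilon/2$, so Lemma 4.4 gives the first claim. Suppose that $Q_k$ is bounded and (1.4) fails. Then (4.1) and (4.2) give $\sum t_k<\infty$. The iterates are thus bounded, and the first claim yields a contradiction. □

## 5. Sharpness of the Results

### 5.1. Necessity of the weight condition

Jamming of descent methods at a kink is classical [21, 1]. The next theorem shows that it occurs for every weight sequence violating (1.6).

**Theorem 5.1** *Fix the constants in Step 0, with $\eta_{\min}>0$, and a sequence $\{\eta_k\}\subset[\eta_{\min},1]$ such that*

$$h:=\liminf_{N\to\infty}\frac1N\sum_{k<N}(1-\eta_k)>0.$$

*Let $f(u,w)=|u|+\omega|w|$ with $\omega=\mu\sqrt{c_1h}/5$, and let the subgradient chosen at $u=0$ have first component $1$. Suppose $w_0\ge3$ and $u_0\ne0$ is sufficiently small. Then, for every admissible choice of the $\gamma_k$, the iterates converge to a nonstationary point, and $\pi_k(\delta)\ge\omega$ for all $k$ and $\delta$.*

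**Proof.** Put $\kappa=\mu c_1/3$ and $A_k=\exp(-\kappa H_k+\kappa hk/2)$. By Lemma 4.2, $\sum A_k<\infty$. We require

$$|u_0|\sum_{k\ge0}A_k\le\min\Big\{\frac\mu4,\frac{\hat\Delta}2,\frac1{\bar\gamma}\Big\}. \tag{5.1}$$

Write $x_k=(u_k,w_k)$ and $e_k=C_k-\omega w_k\ge|u_k|$. We show by induction that

$$w_k\ge2,\qquad e_k\le|u_0|A_k,\qquad\alpha_k\ge c_1|u_k|. \tag{5.2}$$

The first two relations hold for $k=0$. Assume that they hold up to $k$, and that the third holds up to $k-1$.

For $i\le k$ we have $g_i=(\pm1,\omega)$, and therefore

$$\frac\mu2\alpha_i\le a_i\le C_i-\omega w_{i+1}=e_i+\omega^2\alpha_i.$$

Since $\omega^2\le\mu/4$, this gives $\alpha_i\le4e_i/\mu$. By (5.1), $w_{k+1}=w_0-\omega\sum_{i\le k}\alpha_i\ge2$.

Next we prove $\alpha_k\ge c_1|u_k|$. If $t_k<\Delta_k$, then $\alpha_k=1/\gamma_k\ge|u_k|$ by (5.1). So let $t_k=\Delta_k$. A trial step $-\alpha g_k$ with $\alpha\le|u_k|$ stays in one linear piece of $f$ and has ratio at least one. Hence, if iteration $k$ contains a rejection, then $\alpha_k/c_1>|u_k|$. If there is no rejection and $k=0$, then $\alpha_0\ge\hat\Delta/2\ge|u_0|$. If there is no rejection and $k\ge1$, then $\alpha_k\ge\alpha_{k-1}$, while

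$$|u_k|\le\max\{|u_{k-1}|,\alpha_{k-1}\}\le\alpha_{k-1}/c_1.$$

The third relation thus holds at $k$.

It follows that $|u_{k+1}|\le\alpha_k/c_1\le2a_k/(\mu c_1)$. Since $a_k=e_k+\omega^2\alpha_k-|u_{k+1}|$, we get $a_k\ge\kappa e_k$. Using $4\omega^2/\mu\le\kappa h/2$, we conclude that

$$e_{k+1}=e_k-\frac{a_k}{Q_{k+1}}+\omega^2\alpha_k\le\Big(1-\frac\kappa{Q_{k+1}}+\frac{\kappa h}2\Big)e_k\le|u_0|A_{k+1}.$$

This completes the induction. Now $\sum\alpha_k<\infty$, so the iterates converge within the half-plane $w\ge2$. Every subgradient there has second component $\omega$. □

In this example (A1) holds with $J=2$, and $h=1-\eta$ for constant weights. The order $J\sqrt{1-\eta}$ in (4.14) is therefore sharp. Theorems 4.7 and 5.1 together give the exact condition.

**Corollary 5.2** *Fix the constants in Step 0, with $\eta_{\min}>0$, and a sequence $\{\eta_k\}\subset[\eta_{\min},1]$. Consider all infinite runs, started as in Remark 2.3, for which $f$ is bounded below and the hypotheses of Theorem 3.3 hold. Then (1.5) holds for all these runs if and only if (1.6) holds.*

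### 5.2. A smooth counterexample

The last step in the proof of [23, Theorem 4.4] applies a Taylor remainder estimate, derived at one fixed iterate, uniformly along a sequence of iterates. This gap cannot be closed without a further assumption.

**Theorem 5.3** *Take the parameters of [23, Section 5]: $\hat\Delta=\|g_0\|$, $\mu=0.1$, $\nu_1=0.5$, $\nu_2=0.75$, $c_1=0.5$, $c_2=2$, $c_3=1.5$, $\gamma_{\max}=10^6$ and $\eta_k\equiv1$. Use either formula in (2.2). There is a bounded Lipschitz function $f\in C^\infty(R)$ for which the run from $x_0=-1$ has $g_k=-1$ for all $k$.*

**Proof.** We first run the algorithm on prescribed data, and then interpolate. Let the function value be $1$ at $x_0$ and $0$ at every trial point, and let every derivative be $-1$.

The first trial step has length $1$ and is accepted. Thus $x_1=0$ and $C_k=1/(k+1)$. Since $y_k=0$ and $f_k-f_{k+1}\le t_k$, both numerators in (2.2) are nonpositive, so $\gamma_k=0$ for $k\ge1$. The first denominator does not vanish, because the quotient of consecutive steps is a dyadic rational.

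For $k\ge1$, a trial radius $\Delta$ gives the ratio $1/((k+1)\Delta)$, and is rejected only if $\Delta>10/(k+1)$. Hence $\Delta_k\ge\min\{\Delta_{k-1},5/(k+1)\}$. By induction $t_k=\Delta_k\ge1/(k+1)$, and so $x_k\to+\infty$.

Let $S$ consist of $-1$ and all trial points. Iteration $k$ has finitely many trial points, all to the right of $x_k$. So $S$ is a locally finite subset of $\{-1\}\cup[0,\infty)$. Choose disjoint intervals $[y-r_y,y+r_y]$, $y\in S$, with $0<r_y\le1$. Let $\psi\in C^\infty$ have support in $(-1,1)$ and $\psi(0)=1$. Let $\zeta\in C^\infty$ have support in $(-2,-1/2)$ and equal $1$ near $-1$. Then

$$f(x)=\zeta(x)-\sum_{y\in S}(x-y)\,\psi\Big(\frac{x-y}{r_y}\Big)$$

is smooth, $f$ and $f'$ are bounded, and $f$ reproduces the prescribed data on $S$. □

This run satisfies (A1) and (1.6), yet $\pi_k(\delta)\equiv1$. Thus (A2) cannot be omitted from Theorem 4.7.

## 6. Conclusion

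The simple-model trust region method of [23] extends, with no change beyond the use of subgradients, to the nonsmooth nonconvex problems of Theorem 3.3. For prescribed weights bounded away from zero, (1.6) is necessary and sufficient for the convergence property (1.5) on this class. Constant weights below one give accuracy of sharp order $J\sqrt{1-\eta}$, and suitable weights give polynomial iteration bounds for Lipschitz semialgebraic objectives. In the nonsmooth case our conclusions concern a subsequence of the iterates. We have not determined when the whole sequence converges, nor the best exponent in Theorem 4.8.
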